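# ENTROPY AND THE STRENGTH OF SURROGATE CONSTRAINTS UNDER RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

The amount by which the surrogate dual of a 0–1 linear program exceeds the Lagrangean dual is estimated. The constraints are fixed but arbitrary, and the $n$ costs are independent, with densities on $[-1,1]$ of uniformly bounded variation. Let $H$ be the binary entropy of the solution of the linear programming relaxation. With high probability the improvement is $e^{-H}$, to within a polynomial factor, if $H$ is of order $n$, and it is $e^{-(1+o(1))H}$ if $H$ grows faster than $\sqrt n\ln^3n$. The latter estimate can fail when $H$ is of order $\sqrt n$. A multiplier achieving the improvement to the same accuracy is calculated without solving any surrogate problem. In an example, the optimum Lagrange multiplier achieves only an exponentially small fraction of it.

*Key words:* Surrogate Constraints, Lagrangean Duality, Entropy, Probabilistic Analysis, Subset Sums.

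## 1. Introduction

The surrogate dual of Glover [10] and Greenberg and Pierskalla [11] gives a bound $w^*$ which is never weaker than the Lagrangean bound $L^*$, and Karwan and Rardin [13] found that equality is unusual. Dyer [7] gave two algorithms for calculating $w^*$. He also wrote the two duals as programs over the same set of probability distributions, the Lagrangean dual minimising the mean cost and the surrogate dual the largest cost in the support. He suggested that a solution of the first might therefore be used to estimate what can be gained from the second.

The question considered here is whether the Lagrangean solution actually determines the size of this gain. For 0–1 linear programs with random costs it does, provided the solution is sufficiently fractional. The gain is about $e^{-H}$, where $H$ is the greatest entropy of a distribution solving the Lagrangean program. Nothing is assumed about the number or the coefficients of the constraints.

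The closest earlier estimate appears to be that of Crama and Mazzola [3], who showed for multidimensional knapsack problems that the gain is at most the largest objective coefficient. Dokka, Letchford and Mansoor showed that calculating $w^*$ is NP-hard [5], and observed that the bound tends to be strong only on small instances [6]. The probabilistic analyses of Dyer and Frieze [8] and of Borst, Dadush and Mikulincer [2] concern the whole integrality gap, and need random constraints.

Several ideas are borrowed. Entropy governs the convex hull of independently chosen vertices of the cube in the work of Dyer, Füredi and McDiarmid [9]. Here, however, the vertices are all selected by one cost vector, and the point to be covered depends on that vector too. Random costs with arbitrary constraints, and the device of varying one cost at a time, come from Beier and Vöcking [1]. The treatment of subset sums draws on Karmarkar et al. [12] and Lueker [15].

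Section 2 states the estimates and establishes two properties of the relaxation. Section 3 contains three lemmas on rounding and subset sums. Section 4 gives an algorithm for a multiplier, and with it the lower bound. The upper bounds are proved in Section 5, and Section 6 gives examples.

## 2. The surrogate improvement

### 2.1. Definition and discussion

The program to be studied is

$$\text{(P)}\qquad f^*=\min\{c^tx:\ x\in X,\ g(x)\le0\},$$

where $X=\{0,1\}^n$ and $g(x)=Ax-b\in R^m$. The data $A,b$ are fixed, and it is assumed only that $K=\{y\in[0,1]^n: g(y)\le0\}$ is nonempty. For $u\ge0$ let

$$X(u)=\{x\in X:u^tg(x)\le0\},\qquad w(u)=\min\{c^tx:x\in X(u)\},\qquad w^*=\sup_{u\ge0}w(u).$$

The Lagrangean dual has the value

$$L^*=\max_{d\ge0}\min_{x\in X}\{c^tx+d^tg(x)\}=\min\{c^ty:y\in K\}.$$

For any optimum Lagrange multiplier $d$,

$$L^*\le w(d)\le w^*\le L^*+\max_j|c_j|.\tag{1}$$

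The last inequality holds because the relaxation of a surrogate problem has a solution with at most one fractional coordinate, which can be rounded without losing feasibility.

The costs $c_j$ are independent. Each has a density which vanishes outside $[-1,1]$ and has total variation on $R$ at most $2\phi$, where $1\le\phi\le n$. Such a density is bounded by $\phi$. For example, $c_j$ may be uniform on any subinterval of length $1/\phi$. Almost surely $L^*$ is attained at a unique point $x^*$ of $K$.

The letter $C$ denotes an absolute constant, not always the same. *With high probability* means with probability at least $1-C/n$, so $n$ may always be supposed large. The norm $\|\cdot\|$ is the $L_1$ norm, $y_F$ is the restriction of $y$ to an index set $F$, and $|\cdot|$ applied to a set is its cardinality or Lebesgue measure. For $y\in[0,1]^n$ write $\bar y_j=\min(y_j,1-y_j)$ and

$$H(y)=\sum_jh(y_j),\qquad h(s)=-s\ln s-(1-s)\ln(1-s).$$

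This is the entropy of the product distribution $P_y$ on $X$ with mean $y$.

Put $H=H(x^*)$. The solutions of the Lagrangean program (D′) of [7] are the distributions on $X$ with mean $x^*$, and $H$ is the greatest of their entropies. The error term will be the decreasing function

$$\Gamma(t)=C_0\,\phi\,(n/t)\ln^5(en/t)\ln n\qquad(0<t\le n),$$

where $C_0$ is a sufficiently large absolute constant. Note that $\Gamma(t)\ge C_0\ln n$.

**Proposition 1.** *With high probability, if $H\ge1$ then*

$$n^{-23}e^{-H}\le w^*-L^*\le e^{-H+\Gamma(H)}.$$

The following is immediate.

**Corollary 1.** *With high probability both of the following hold.*

(i) *If $H\ge\max(1,\delta n)$ with $\delta>0$, then $n^{-23}\le e^H(w^*-L^*)\le n^\gamma$, where $\gamma$ depends only on $\delta$ and $\phi$.*

(ii) *If $H\ge s\sqrt{\phi n}\,\ln^3n$ with $s\ge1$, then $|\ln(w^*-L^*)+H|\le CH/s^2$.*

The customary surrogate multiplier is $d$ itself, which is discussed in Proposition 11 of [7]. Its performance is limited by a different entropy. Let $J=\{j:\bar x^*_j\ge n^{-2}\}$ and

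$$\hat H=\max\{H(y):\ y\in[0,1]^n,\ c^ty=L^*,\ y_j=x_j^*\ (j\notin J)\}\ \ge\ H.$$

**Proposition 2.** *With high probability, if $\hat H\ge1$ then every optimum Lagrange multiplier $d$ satisfies $w(d)-L^*\le e^{-\hat H+\Gamma(\hat H)}$.*

Both propositions are proved in Sections 4 and 5.

### 2.2. Properties

The dependence of $x^*$ on $c$ is handled by generating the costs in two stages. Let $\tilde c$ have the prescribed distribution, and let $\xi$ be an independent standard normal vector. Translating one density by $s$ changes any probability by at most $\phi|s|$. The distributions of $\tilde c$ and $\tilde c+n^{-18}\xi$ therefore differ by at most $n^{-16}$ on any event, and it suffices to prove all results for

$$c=\tilde c+n^{-18}\xi.$$

This is assumed until Section 6. The $c_j$ are still independent, with densities at most $\phi$. Let $p$ be the point minimising $\tilde c^{\,t}y$ on $K$.

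**Lemma 1.** *The following event $\Omega$ has high probability: all $|c_j|\le1$, $\|c-\tilde c\|\le n^{-16}$, and every $y\in K$ with $c^ty\le L^*+n^{-16}$ satisfies $\|y-p\|\le n^{-5}$.*

**Proof.** The first two conditions follow from the preceding remark and Markov's inequality. Given these, the points $y$ in question lie in $K'=\{y\in K:\tilde c^{\,t}(y-p)\le\delta\}$, where $\delta=2n^{-16}$.

Let $L(t)$ be the minimum of $\tilde c^{\,t}y$ on $K$ as a function of $t=\tilde c_j$, the other costs being fixed. For $r>0$, the function $\psi(t)=(L(t)-L(t-r))/r$ is nonincreasing, with values in $[0,1]$. Any $y\in K'$ satisfies $L(t\pm r)\le L(t)+\delta\pm ry_j$, so that

$$\psi(t+r)-\delta/r\le y_j\le\psi(t)+\delta/r.$$

Since $\int(\psi(t)-\psi(t+r))\,dt\le r$, this interval has expected length at most $\phi r+2\delta/r$. Taking $r=\sqrt{\delta/\phi}$ shows that the expected diameter of $K'$ is at most $3n\sqrt{\delta\phi}\le n^{-6}$. Markov's inequality completes the proof. ∎

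In particular $\|x^*-p\|\le n^{-5}$ on $\Omega$. Since $|h(s)-h(s')|\le h(|s-s'|)$, points at distance at most $2n^{-5}$ have entropies differing by at most $n^{-3}$.

**Lemma 2.** *Fix $\tilde c$, an index $j$ with $\bar p_j\ge n^{-3}$, and all coordinates of $\xi$ except $\xi_j$. For any $x\in X$ and Borel set $U\subseteq R$, the probability that $\Omega$ occurs and $L^*-c^tx\in U$ is at most $n^{21}|U|$.*

**Proof.** As a function of $\xi_j$, the quantity $L^*-c^tx$ is Lipschitz, with derivative $n^{-18}(x_j^*-x_j)$ almost everywhere. It is monotone because $x_j$ is 0 or 1. On $\Omega$ the derivative has modulus at least $\frac12n^{-21}$. The relevant values of $\xi_j$ therefore have measure at most $2n^{21}|U|$, and the normal density is less than $\frac12$. ∎

## 3. Rounding and subset sums

The first lemma represents a point of the cube as an average of many vertices of nearly equal cost. Its proof refines the half-space estimates of [9]. For convex bodies, and without the condition on cost, estimates of polynomial accuracy are given by Pafis [18].

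A theorem of Stromquist and Woodall [19] will be used: given $k$ finite non-atomic measures on an interval, and $0\le\theta\le1$, some union of at most $k$ subintervals carries exactly the fraction $\theta$ of each measure.

**Lemma 3.** *Let $F$ be a nonempty index set, and let $q\in[0,1]^F$ have all $\bar q_j\ge n^{-4}$. There is a distribution $\mu$ on $\{0,1\}^F$ with mean $q$ such that $\max\mu\le n^Ce^{-H(q)}$, and $|\tilde c_F^{\,t}(x-q)|\le36$ on the support of $\mu$.*

**Proof.** The function $\ell(x)=-\ln P_q(x)$ is affine. Its linear coefficients have modulus at most $4\ln n$, and $\ell(q)=H(q)$. For $a\in R^F$ let

$$Z=\{x\in\{0,1\}^F:\ a^t(x-q)\ge0,\ |\tilde c_F^{\,t}(x-q)|\le36,\ \ell(x)\ge H(q)-144\ln n\}.$$

It is enough to show that $|Z|\ge n^{-C}e^{H(q)}$ for every $a$. Indeed, the means of the distributions satisfying the last two requirements of the lemma form a compact convex set. The uniform distribution on $Z$ then shows that $a$ does not strictly separate $q$ from this set.

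Draw $N=n^{20}$ independent points from $P_q$. By Hoeffding's inequality, the following holds with probability at least $\frac12$. For each $j$ and each value of $x_j$, at least $n^{15}$ of the points take that value, and their average is within $n^{-6}$ of $q$ in every other coordinate. In that event $q$ is in the convex hull of the sample. For if $v\ne0$ and $|v_j|$ is greatest, one of the two averages $y$ belonging to $j$ has $v^t(y-q)\ge|v_j|(n^{-4}-n^{-5})>0$. By Carathéodory's theorem, some convex combination of four sample points then gives $a^tx$, $\tilde c_F^{\,t}x$ and $\ell(x)$ the same values as $q$ does.

Regard vectors as step functions on $[0,|F|]$, with one unit cell for each index. The linear parts of the three functions then become integrals. Given step functions $y,y'$, apply the theorem quoted above to the positive and negative parts of the three integrands for $y-y'$. This gives a function, equal to $y$ on at most six intervals and to $y'$ elsewhere, with the same three integrals as $\theta y+(1-\theta)y'$.

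Three applications give a function with the same integrals as $q$, which coincides with a sample point on each of at most 37 intervals. At most 36 cells are cut. On each of these replace the function by 1 if $a_j\ge0$, and by 0 otherwise. The result is a point of $Z$.

This point differs in at most 36 coordinates from a vector formed by dividing $F$ into at most 37 consecutive runs and copying each run from a sample point. There are at most $((n+1)N)^{37}$ prescriptions for such a vector, and each fixed prescription gives a vector with distribution $P_q$. Hence the set $Z'$ of vertices within distance 36 of $Z$ has $P_q(Z')\ge n^{-C}$. But $P_q(x)\le n^{288}e^{-H(q)}$ on $Z'$, and $|Z'|\le(n+1)^{36}|Z|$. The bound on $|Z|$ follows. ∎

Let $\eta=n^{-25}$. An index set $B$ will be called *complete* if there is an interval $I$ of length 100 such that every closed subinterval of length $\eta$ contains a subset sum of $(c_j:j\in B)$. It will be called *defective* if it is not complete and $|c_j|\le1$ for all $j\in B$.

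The next proof follows the measure covered by the subset sums, as in [15]. It uses Kneser's inequality [14]: nonempty compact subsets of a circle of unit measure satisfy $|Y+Y'|\ge\min(1,|Y|+|Y'|)$.

**Lemma 4.** *Let $1\le k\le n$ and $r=\lceil C_1\phi(n/k)\ln(8n/k)\ln n\rceil$, for a suitable absolute constant $C_1$. Any fixed set of $r$ indices is defective with probability at most $n^{-3}(k/2n)^r$.*

**Proof.** Put $\sigma=k/(8\phi n)$ and $W=[0,100]$. Let $Y\subseteq W$ be a finite union of intervals with $\alpha=\min(|Y|,|W\setminus Y|)>0$. Let $\omega(s)$ be the measure of the set of $t$ for which $t$ and $t+s$ are both in $W$ and exactly one is in $Y$. This function is even and continuous. It will first be shown that

$$D=\{s\in[0,1]:\omega(s)\le\sigma\alpha/1000\}\quad\text{satisfies}\quad|D|\le\sigma/2.\tag{2}$$

Suppose not, and let $s_0=\max D>\sigma/2$. By Kneser's inequality, every real number is congruent modulo $s_0$ to a sum of $\lceil2/\sigma\rceil$ elements of $D$. So every $s\in[-100,100]$ is a sum of at most $2\lceil2/\sigma\rceil+100/s_0\le206/\sigma$ elements of $D\cup(-D)$.

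Order these terms so that the next is positive whenever the partial sum is below $s$, and negative whenever it is above. The partial sums then lie between $\min(0,s-1)$ and $\max(0,s+1)$. If $t\in W$ and $t+s\in[1,99]$, the resulting path from $t$ to $t+s$ stays in $W$. Those $t$ for which exactly one end is in $Y$ therefore have measure at most $0.206\alpha$. Integrating over $s$, the pairs in $W\times[1,99]$ with exactly one member in $Y$ have area at most $42\alpha$. This area is at least $98\alpha$, and the contradiction proves (2).

Now start from $Y=[0,\eta/2]$ and examine the $r$ costs in turn. At each step replace $Y$ by $W\cap(Y\cup(Y\pm c_j))$, taking the sign which gives the larger measure. The measure increases by at least $\omega(c_j)/2$. Since $\{0,-c_j\}$ is a translate of $\{0,c_j\}$, the set $Y$ always lies in a translate of $\Sigma+[0,\eta/2]$, where $\Sigma$ is the set of subset sums so far. Completeness therefore follows if $|W\setminus Y|$ ever falls below $\eta/2$.

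Before that happens, say that a step *fails* if $|c_j|\in D$. By (2), its conditional probability of failing is at most $\phi\sigma=k/8n$. Any other step with $|c_j|\le1$ adds at least $\sigma\alpha/2000$ to the measure, so $N=\lceil C\sigma^{-1}\ln n\rceil$ such steps give completeness. A defective set thus has at least $r-N$ failures. The probability of this is at most $2^r(k/8n)^{r-N}$, which is at most $n^{-3}(k/2n)^r$ when $C_1$ is large. ∎

The last lemma passes from the accuracy $\eta$ to an exponentially small one, while nearly preserving a mean.

**Lemma 5.** *Fix $\tilde c$ and the costs in a complete set $B$, whose interval $I$ has midpoint $\nu$. Fix also a set $F$ disjoint from $B$, a distribution $\mu$ on $\{0,1\}^F$ with mean $q$, and $0<\Delta\le\eta$. There is a set $U\subseteq R$, determined by $\xi_F$, with $E|U|\le n^{14}\max\mu/\Delta$ and the following property. If $t\notin U$, and $|t-\nu-c_F^tx|\le49$ on the support of $\mu$, then*

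$$\operatorname{co}\{x\in\{0,1\}^F:\ c_F^tx+c_B^tx'\in[t,t+\Delta]\text{ for some }x'\in\{0,1\}^B\}$$

*contains a point within distance $n^{-4}$ of $q$.*

**Proof.** Divide $I$ into intervals of length $\eta$, and choose a subset sum $s_i$ in each. Let $\chi$ be $\eta/\Delta$ times the sum of the indicator functions of the intervals $[s_i-\Delta,s_i]$. No point is in more than three of these, so $\int\chi^2\le300\eta/\Delta\le1/\Delta$. Also, the integral of $\chi-1_I$ over any half-line has modulus at most $3\eta$.

Fix an even Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Let $\chi_0$ be the convolution of $\chi$ with $n^{19}\kappa(n^{19}s)$. Integration by parts gives

$$|\chi_0(s)-1|\le C\eta n^{19}+Cn^{-19}\le Cn^{-6}\qquad(|s-\nu|\le49).\tag{3}$$

For $\psi(x)=1$ and for $\psi(x)=x_j$ $(j\in F)$, put

$$S_\psi(t)=\sum_x\mu(x)\psi(x)\chi(t-c_F^tx),$$

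and define $S^0_\psi$ in the same way from $\chi_0$. If $x\ne y$ are vertices and $|\theta|\ge n^{19}$, then

$$|E\exp(i\theta c_F^t(x-y))|\le e^{-n^2/2}\le\max\mu.$$

For these $\theta$ it follows that $E\,|\sum_x\mu(x)\psi(x)\exp(i\theta c_F^tx)|^2\le2\max\mu$. The transform of $\chi-\chi_0$ vanishes for all other $\theta$, and nowhere exceeds that of $\chi$ in modulus. Plancherel's theorem gives

$$E\int(S_\psi-S_\psi^0)^2\,dt\le2\max\mu/\Delta.$$

Let $U$ be the set where $|S_\psi-S^0_\psi|>n^{-6}$ for some $\psi$. Then $E|U|\le2(n+1)n^{12}\max\mu/\Delta$, as required.

For $t$ as in the statement, (3) gives $S_1(t)=1+O(n^{-6})$ and $S_{x_j}(t)=q_j+O(n^{-6})$. The weights $\mu(x)\chi(t-c_F^tx)/S_1(t)$ therefore give the required convex combination. ∎

## 4. An algorithm using a smoothed Lagrangean

For $T>0$ define the smooth concave function

$$L_T(u)=-u^tb-T\sum_j\ln\bigl(1+\exp(-(c+A^tu)_j/T)\bigr).$$

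This is the usual exponential smoothing of the Lagrangean; see, for example, [4, 17].

**Algorithm I**

*Step 0:* Solve the linear programming relaxation, obtaining $x^*$, $L^*$ and $H$.

*Step 1:* $T\leftarrow n^{-23}e^{-H}$.

*Step 2:* Determine any $u\ge0$ with $L_T(u)\ge L^*-T(H+n^{-2})$, and stop.

No integer program is solved. The only search is the approximate maximisation of an explicit concave function.

Let $y(u)$ have coordinates $1/(1+\exp((c+A^tu)_j/T))$. Direct calculation gives

$$P_{y(u)}(x)=\exp\bigl((L_T(u)-c^tx-u^tg(x))/T\bigr).\tag{4}$$

Hence, for $y\in[0,1]^n$ and with $\mathrm{KL}$ denoting relative entropy,

$$c^ty+u^tg(y)-TH(y)=L_T(u)+T\,\mathrm{KL}(P_y,P_{y(u)}).\tag{5}$$

Step 2 thus forces $P_{y(u)}$ to be close to $P_{x^*}$. By (4), a cheap point can then satisfy the surrogate constraint only if it is one of about $e^H$ most probable vertices. The following makes this precise, and includes the lower bound of Proposition 1.

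**Proposition 3.** *With high probability, if $H\ge1$ then Step 2 has a solution, and every solution $u$ satisfies $w(u)>L^*+n^{-23}e^{-H}$.*

**Proof.** Suppose that $\Omega$ occurs and $H\ge1$. By (5) and the minimax theorem,

$$\sup_{u\ge0}L_T(u)=\min\{c^ty-TH(y):y\in K\}.$$

The minimising $y$ has $c^ty\le L^*+nT$, so Lemma 1 gives $H(y)\le H+n^{-3}$. The supremum is therefore at least $L^*-T(H+n^{-3})$, and Step 2 has a solution.

Let $u$ be any solution. Putting $y=x^*$ in (5) gives $\mathrm{KL}(P_{x^*},P_{y(u)})\le n^{-2}$. By Pinsker's inequality $2(x_j^*-y_j(u))^2\le n^{-2}$, so that $|y_j(u)-p_j|\le1/n$ for all $j$. Thus

$$P_{y(u)}(x)\le Q(x)=\prod_j(p_j+1/n)^{x_j}(1-p_j+1/n)^{1-x_j}.$$

The function $Q$ depends only on $\tilde c$, and $\sum_xQ(x)\le e^2$.

Suppose that $x\in X(u)$ and $c^tx\le L^*+T$. Then (4) gives $Q(x)\ge e^{-H(p)-2}$. Since the left side of (4) is at most 1, it also gives $c^tx\ge L_T(u)\ge L^*-nT$. So $x$ belongs to a set of at most $e^{H(p)+4}$ vertices determined by $\tilde c$, and

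$$|L^*-c^tx|\le2n^{-22}e^{-H(p)}.$$

As $H(p)\ge\frac12$, some $\bar p_j$ is at least $n^{-3}$. By Lemma 2, the probability that $\Omega$ occurs and such a vertex exists is at most $4e^4/n$. ∎

## 5. The upper bounds

By Proposition 7 of [7], $w^*\le L^*+\Delta$ if $x^*$ is a convex combination of vertices costing at most $L^*+\Delta$. The next result provides such vertices, in a form which also applies to $w(d)$.

Call $q\in[0,1]^n$ *admissible* if $|\tilde c^{\,t}(q-p)|\le1$, and $q_j=p_j$ whenever $\bar p_j<n^{-3}$.

**Proposition 4.** *Let $q$ be an admissible point determined by $\tilde c$. With high probability, if $H(q)>0$ and*

$$\Delta=\exp\bigl(-H(q)+\tfrac14\Gamma(H(q))\bigr)\le\eta,$$

*then the following holds for all $a\in R^n$ and all $y\in[0,1]^n$ with $\|y-q\|\le n^{-5}$. There is a scalar $\lambda$ such that each of the intervals $[L^*-\Delta,L^*]$ and $[L^*,L^*+\Delta]$ contains the cost of some $x\in X$ with*

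$$(a-\lambda c)^t(x-y)\ge0.$$

*Moreover $\lambda=0$ if $a_j=0$ for every $j$ with $\bar p_j\ge n^{-3}$.*

**Proof.** Only values of $\tilde c$ for which $\Delta\le\eta$ need be considered. Write $\Gamma=\Gamma(H(q))$ and $l=\ln(en/H(q))$, and note that $\Gamma<4H(q)$.

(a) *Reserving complete sets.* Let $\tau_1\ge\dots\ge\tau_n$ be the numbers $\bar q_j$. Choose $k$ to maximise $k\tau_k$, and put $\tau=\tau_k$ and $V=k\tau\le k/2$. Since $\tau_j\le\min(\frac12,V/j)$ and $h(s)\le s\ln(e/s)$,

$$H(q)\le2V\ln2+\sum_{2V<j\le n}(V/j)\ln(en/V)\le2V\ln^2(en/V).$$

It follows that $\ln(en/V)\le Cl$ and $V\ge H(q)/(Cl^2)$. Let $M=\lceil40/\tau\rceil$, and let $r$ be as in Lemma 4. Then

$$Mr\le C\phi(n/V)\,l\ln n\le C\Gamma/(C_0l^2).$$

For large $C_0$ this gives $Mr\le\Gamma/16$ and $Mr\le V\le k/2$. In particular $\tau\ge1/n$.

From the $k$ indices with largest $\bar q_j$, choose disjoint sets $G_1,\dots,G_M$ of size $r$, uniformly at random and independently of $\xi$. Let $G$ be their union. By admissibility, $\bar p_j\ge n^{-3}$ on $G$.

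Given $\tilde c$ and $\xi$, the probability that $G_i$ is defective is at most the number of defective $r$-subsets of $\{1,\dots,n\}$ divided by $\binom kr$. For each fixed $k$ with $r\le k/2$, this ratio has expectation at most $n^{-3}$, by Lemma 4 and the inequality $\binom nr/\binom kr\le(2n/k)^r$. Summing over $i$ and over the possible values of $k$, the probability that some $G_i$ is defective is at most $1/n$. On $\Omega$ they are otherwise all complete. Let $\nu_i$ be the midpoint of the interval belonging to $G_i$.

(b) *Avoiding the exceptional sets.* Let $D=\{j:\bar q_j<n^{-3}\}$, and let $F$ consist of the indices outside $G\cup D$. Then $H(q_F)\ge H(q)-Mr-\frac12>0$, so $F$ is nonempty. Apply Lemma 3 to each of the $2|F|$ points obtained by changing one coordinate of $q_F$ by $\pm\frac12n^{-3}$. The resulting distributions $\mu$ do not depend on $\xi$, and satisfy

$$\max\mu\le n^Ce^{Mr-H(q)}.$$

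When $G_i$ is complete, let $U(i,\mu)$ be the set given by Lemma 5 with $B=G_i$. Otherwise let it be empty.

Call $z\in X$ an *$i$-pattern* if it vanishes on $G_i\cup F$, and $z_D$ differs in at most one coordinate from the vertex nearest to $q_D$. The *targets* of $z$ are $L^*-c^tz$ and $L^*-c^tz-\Delta$.

The set $U(i,\mu)$ does not depend on $\xi_j$ for $j\in G\setminus G_i$. By Lemma 2, the probability that $\Omega$ occurs and a given target lies in $U(i,\mu)$ is at most $n^{21}E|U(i,\mu)|$, conditionally on $\tilde c$ and the sets $G_1,\dots,G_M$. There are at most $n^42^{Mr}$ choices of $i$, $\mu$, pattern and target. The total probability is therefore at most

$$n^Ce^{2Mr-H(q)}/\Delta\le n^Ce^{-\Gamma/8}\le1/n$$

for large $C_0$. It may now be assumed that $\Omega$ occurs, that every $G_i$ is complete, and that no target of an $i$-pattern lies in any $U(i,\mu)$. The rest of the proof is deterministic.

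(c) *Choosing a pattern.* Given $a$ and $y$, let $\lambda$ minimise $\|a_G-\lambda c_G\|$. This is zero when $a_G=0$, which proves the final assertion. Put $\hat a=a-\lambda c$, $\alpha=\|\hat a_G\|$ and $\beta=\|c_G\|>0$. The optimality condition for $\lambda$ gives a vector $v\in[-1,1]^G$ with

$$c_G^tv=0,\qquad\hat a_G^tv=\alpha.$$

By averaging, some $B=G_i$ has both $\|\hat a_B\|\le2\alpha/M$ and $\|c_B\|\le2\beta/M$. On $G'=G\setminus B$ define

$$y'_j=y_j+\tfrac12\tau v_j+\theta\operatorname{sgn}c_j,$$

where $\theta$ is chosen so that

$$c_{G'}^ty'+\nu_i=c_G^ty_G.\tag{6}$$

Thus $\theta\|c_{G'}\|=c_B^ty_B-\nu_i+\frac12\tau c_B^tv_B$. Both $c_B^ty_B$ and $\nu_i$ lie between the least and greatest subset sums of $B$, which differ by $\|c_B\|$. As $\|c_{G'}\|\ge\beta/2$, it follows that $|\theta|\le8/M\le\tau/5$. Hence $y'\in[0,1]^{G'}$, and

$$\hat a_{G'}^t(y'-y_{G'})\ge\tfrac12\tau\alpha(1-2/M)-8\alpha/M\ge2\alpha/M.$$

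Maximise $\hat a_{G'}^tz$ over $z\in[0,1]^{G'}$ subject to $c_{G'}^tz=c_{G'}^ty'$. An optimal vertex has at most one fractional coordinate. Rounding this in the direction favoured by $\hat a$ gives a 0–1 vector $z_{G'}$ with

$$\hat a_{G'}^t(z_{G'}-y_{G'})\ge2\alpha/M,\qquad|c_{G'}^t(z_{G'}-y')|\le1.\tag{7}$$

The point $y_D$ is within distance 1 of the vertex nearest to $q_D$. It is therefore a convex combination of that vertex and its neighbours. One of these, $z_D$, satisfies

$$\hat a_D^t(z_D-y_D)\ge0,\qquad|c_D^t(z_D-y_D)|\le2.\tag{8}$$

Together, $z_{G'}$ and $z_D$ define an $i$-pattern $z$.

(d) *Completing the vertex.* Let $j\in F$ maximise $|\hat a_j|$. Let $\mu$ be the distribution whose mean was displaced in coordinate $j$, in the direction of the sign of $\hat a_j$ (either direction if $\hat a_j=0$). By (6), for $x_F$ in the support of $\mu$,

$$L^*-c^tz-\nu_i-c_F^tx_F=(L^*-c^ty)+c_{G'}^t(y'-z_{G'})+c_D^t(y_D-z_D)+c_F^t(y_F-x_F).$$

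The four terms have moduli at most 2, 1, 2 and 37, by admissibility, (7), (8) and Lemma 3 respectively. Lemma 5 therefore applies to either target $t$ of $z$. It provides a point $q'$ with

$$\hat a_F^t(q'-y_F)\ge|\hat a_j|\bigl(\tfrac12n^{-3}-n^{-4}-n^{-5}\bigr)\ge0.$$

So there are 0–1 vectors $x_F,x_B$ with $c_F^tx_F+c_B^tx_B\in[t,t+\Delta]$ and $\hat a_F^t(x_F-y_F)\ge0$. Let $x$ agree with $z$ on $G'\cup D$. Its cost lies in the interval corresponding to $t$. Finally $\hat a_B^t(x_B-y_B)\ge-2\alpha/M$, so (7) and (8) give $\hat a^t(x-y)\ge0$. ∎

One observation serves for both of the remaining proofs. Let $t\ge1$ stand for $H$ or $\hat H$. If $\Gamma(t)\ge t$, the asserted upper bound follows on $\Omega$ from (1). Otherwise $t>C_0\ln n$, so that $\Gamma(t-1)\le2\Gamma(t)$. Any $q$ with $H(q)\ge t-1$ then has

$$\Delta\le e^{-t+1+\Gamma(t)/2}\le\eta\,e^{-t+\Gamma(t)}\le\eta.$$

For such a $q$, Proposition 4 applies, and it is enough to bound the improvement by $\Delta$.

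**Proof of Proposition 1.** The lower bound follows from Proposition 3. For the upper bound take $q=p$ and $y=x^*$, which is permissible on $\Omega$. Given $u\ge0$, let $a=-A^tu$. Of the two vertices provided by Proposition 4, one has $\lambda(c^tx-L^*)\ge0$. For this vertex $a^t(x-x^*)\ge0$, that is, $u^tg(x)\le u^tg(x^*)\le0$. Hence $w(u)\le L^*+\Delta$ for every $u$. ∎

**Proof of Proposition 2.** Let $q$ be the admissible point of greatest entropy, and suppose that $\Omega$ occurs. Take the point attaining $\hat H$ and replace its coordinates outside $J$ by those of $p$. This moves it by at most $n^{-5}$ and makes it admissible. Thus $H(q)\ge\hat H-1$.

Let $Z$ be the set of $j$ for which $x_j^*$ is 0 or 1. On $Z$, $\bar p_j\le n^{-5}$ and so $q_j=p_j$. Put $y_j=x_j^*$ and $a_j=2x_j^*-1$ on $Z$, and $y_j=q_j$ and $a_j=0$ elsewhere. Proposition 4 gives $x\in X$ with $L^*\le c^tx\le L^*+\Delta$ and $a^t(x-y)\ge0$. The last inequality forces $x_Z=x_Z^*$.

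For any optimum $d$, the affine function $c^ty+d^tg(y)$ attains its minimum $L^*$ over the cube at $x^*$. It is therefore constant on the smallest face containing $x^*$, and this face contains $x$. So $d^tg(x)=L^*-c^tx\le0$, and $w(d)\le L^*+\Delta$. ∎

## 6. Examples

**Example 1.** Consider the vertex cover problem, with constraints $x_i+x_j\ge1$ for the edges of a graph and costs uniform on $[\frac12,1]$. Suppose that every nonempty stable set $S$ has more than $2|S|$ neighbours.

The vertices of $K$ are half-integral [16]. The zeros of such a point form a stable set, whose neighbours all have the value 1. Comparison of costs therefore gives $x^*=(\frac12,\dots,\frac12)$ and $H=n\ln2$. With high probability,

$$n^{-23}2^{-n}\le w^*-L^*\le n^C2^{-n}.$$

Stable sets have fewer than $n/3$ members, so the duality gap $f^*-L^*$ is at least $\frac12\sum c_j-n/3$. This is of order $n$ with high probability.

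**Example 2.** Let the constraints be $(n+1)x_j\ge j$ for $j=1,\dots,n$, with the same costs. Then $x_j^*=j/(n+1)$. Since $\int_0^1h=\frac12$, it follows that $H=n/2+O(1)$.

The point with every coordinate equal to $L^*/\sum c_j$ has cost $L^*$. By Hoeffding's inequality this common value is $\frac12+O(\sqrt{\ln n/n})$ with high probability, and then $\hat H\ge n\ln2-C\ln n$. If $u$ is produced by Algorithm I, Propositions 1 to 3 give, with high probability,

$$w(d)-L^*\le n^C2^{-n},\qquad n^{-C}e^{-n/2}\le w(u)-L^*\le w^*-L^*\le n^Ce^{-n/2}.$$

The Lagrange multiplier thus loses a factor of at least $n^{-C}(2/\sqrt e)^n$. The constant $2/\sqrt e$ is that of [9], where it arises from the same integral.

**Example 3.** Let $k$ be odd, with $k^2\le\phi n/4$. Divide the variables into $k$ groups of size at least $\lfloor n/k\rfloor$, and impose $2\sum x_j\le1$ on each group. Let the costs be uniform on $[-1,-1+1/\phi]$.

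Then $x^*$ is $\frac12$ at the cheapest variable of each group and 0 elsewhere. So $H=k\ln2$, and the nonnegative quantity $L^*+k/2$ has expectation at most $k^2/(2\phi n)\le\frac18$. The sum of the constraints allows at most $(k-1)/2$ variables to equal 1, whence $w^*\ge-k/2+\frac12$. Therefore $w^*-L^*\ge\frac14$ with probability at least $\frac12$.

Here $H$ may be of order $\sqrt{\phi n}$. The range of $H$ in Corollary 1(ii) is thus best possible apart from the logarithmic factor.

## 7. Discussion and conclusions

For 0–1 programs with random costs and a sufficiently fractional relaxation, the improvement available from one surrogate constraint is determined, to the accuracy of Corollary 1, by the linear programming solution. The constraints enter only through the entropy of that solution. When the entropy is of order $n$ and $\phi$ is fixed, a full multiplier search can multiply the improvement given by Algorithm I by at most a polynomial factor. The improvement given by the Lagrange multiplier may be exponentially smaller than either.

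The results are asymptotic, and no attempt has been made to reduce the powers of $n$. Since $H\le m\ln2$, the upper bound adds nothing to (1) when there are fewer than about $\sqrt n$ constraints, and Example 3 shows that further assumptions would be needed there. The continuity of the cost distribution is also used essentially. With integer costs $w^*\ge\lceil L^*\rceil$, and how much entropy forces equality has not been determined here.
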